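# A short proof that uncertainty favors pure strategies in regularized learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit a theorem of Cauvin, Legacci and Mertikopoulos on "follow-the-regularized-leader" (FTRL) with noisy payoffs. It states that, in every finite game, each player comes within $\varepsilon$ of a pure strategy in finite expected time, and it bounds this time. We give a short proof that never derives the stochastic dynamics of the players' strategies. Instead, we apply Itô's formula to a single function of the score differences, which depends neither on the regularizer nor on $\varepsilon$. The argument recovers the full quantitative statement, removes one of its hypotheses, and sharpens the bound. For exponential weights, the estimate drops from $\exp(\mathcal O(1/\varepsilon^2))$ to a polynomial in $1/\varepsilon$.

## 1. Introduction

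A basic aim of the theory of learning in games is to predict where simple adaptive rules lead the agents who use them. Among the best understood of these rules is *follow-the-regularized-leader* (FTRL), in which each player scores their actions by cumulative payoff and plays a smoothed best response to these scores. The exponential weights method and the replicator dynamics both arise in this way.

Payoffs are seldom observed exactly, and noisy versions of these dynamics have been studied since the work of Foster and Young [4] and Fudenberg and Harris [5]; for regularized learning, see [2, 9]. Cauvin, Legacci and Mertikopoulos [3, Theorem 1] proved that nondegenerate noise brings every FTRL player arbitrarily close to a pure strategy in finite expected time, whatever the game. Since the conclusion is so insensitive to the details of the model, it is natural to ask:

> *How much of the structure of FTRL does the proof need?*

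**Contributions in the context of related work.** Very little is needed. A player is almost pure as soon as one of their scores is far ahead of the rest, so the theorem comes down to the following fact:

> *Under bounded drift and nondegenerate noise, some score pulls ahead of all others in finite expected time.*

The closest earlier argument is due to Imhof [6, Theorem 4.3], who treated the replicator dynamics with aggregate shocks by applying Dynkin's formula to $\sum_\alpha e^{\lambda x_\alpha}$. The proof in [3] extends this to general regularizers. It first derives a stochastic differential equation for the strategies, and controls the Itô correction through an assumption on the regularizer's third derivative. It then balances actions of large probability against actions of small probability. Finally, it estimates a minimization problem that measures how the noise degenerates near the vertices of the simplex.

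Our proof needs none of these steps, because the noise does not degenerate in score space. For each action $\alpha$, we consider the quantity $R_\alpha=\sum_{\beta\ne\alpha}e^{Y_\beta-Y_\alpha}$, where $Y$ is the player's score vector. A fixed negative power of $R_\alpha$ has positive drift everywhere, and summing over $\alpha$ gives the theorem.

The ingredients have precedents. The use of one term per action, followed by optional stopping, comes from [6]. Score differences are a standard tool in stability proofs [2, 3, 9], and sums like $R_\alpha$ are used near strict equilibria in [9]. Taking an exponent so large that diffusion outweighs drift is the classical way to bound exit times from bounded domains [7, Section 5.7]. Our contribution is the test function $\sum_\alpha R_\alpha^{-p}$ and the estimate that it yields.

The theorems of [3] on stable faces and harmonic games are separate results, and we do not revisit them. For subsequent work on stability and on continuous games, see [1] and [8] respectively.

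## 2. Preliminaries

**2.1. Finite games.** We consider a finite set of players $i\in\mathcal N$, each with a set $\mathcal A_i$ of $n_i\ge2$ actions. Mixed strategies are points of the simplex $\mathcal X_i=\Delta(\mathcal A_i)$, whose vertices are the pure strategies, and we put $\mathcal X=\prod_i\mathcal X_i$.

We write $v_{i\alpha}(x)$ for the expected payoff of action $\alpha\in\mathcal A_i$ against the opponents' strategies in $x\in\mathcal X$. A pure profile $x^*=(\alpha_i)_{i\in\mathcal N}$ is a *Nash equilibrium* if $v_{i\alpha_i}(x^*)\ge v_{i\beta}(x^*)$ for all $i$ and all $\beta\in\mathcal A_i$.

**2.2. Regularized learning.** Player $i$ turns a score vector $y_i\in\mathbb R^{\mathcal A_i}$ into the mixed strategy

$$
Q_i(y_i)=\operatorname*{arg\,max}_{x_i\in\mathcal X_i}\Big\{\langle y_i,x_i\rangle-\sum_{\alpha\in\mathcal A_i}\theta_i(x_{i\alpha})\Big\}.
$$

We keep the standing conditions of [3] on the kernel $\theta_i$. It is smooth on $(0,1)$, extended to the endpoints by its limits, and satisfies

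$$
\theta_i'(0^+)=-\infty,\qquad \inf\theta_i''>0,\qquad \theta_i'''<0.
$$

By the first condition, moving a little mass to an unused action always improves the objective, so $x_i=Q_i(y_i)$ has full support. The first-order conditions therefore read

$$
y_{i\alpha}-y_{i\beta}=\theta_i'(x_{i\alpha})-\theta_i'(x_{i\beta})\qquad\text{for all }\alpha,\beta\in\mathcal A_i. \tag{1}
$$

Two standard examples are the entropic kernel $\theta_i(z)=z\log z$, which gives exponential weights, and the log-barrier $\theta_i(z)=-\log z$.

## 3. The stochastic FTRL dynamics

The model of [3] is

$$
dY_i(t)=v_i(X(t))\,dt+\sigma_i(X(t))\,dW(t),\qquad X_i(t)=Q_i(Y_i(t)). \tag{S-FTRL}
$$

Here $W$ is a standard Brownian motion in $\mathbb R^m$ and each $\sigma_i\colon\mathcal X\to\mathbb R^{n_i\times m}$ is Lipschitz. The noise may thus depend on the state and be correlated across actions and players. Strong convexity makes each $Q_i$ Lipschitz, so the system has a unique global strong solution, which is a Markov process [10, Theorems 5.2.1 and 7.1.2].

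We write $\mathbb E_x$ for expectations when $X(0)=x$. Finite scores correspond to fully mixed profiles. If $x$ lies on the boundary of $\mathcal X$, the dynamics are understood to run on the face spanned by its support, and (1) holds for the actions in that support.

## 4. Analysis and results

Let $\Sigma_i=\sigma_i\sigma_i^\top$. The payoffs and the noise enter our bounds only through the finite constants

$$
V_i=\max_{x,\alpha,\beta}|v_{i\alpha}(x)-v_{i\beta}(x)|,\qquad
\sigma_{i,\min}^2=\min_x\lambda_{\min}(\Sigma_i(x)),\qquad
\sigma_{i,\max}^2=\max_x\lambda_{\max}(\Sigma_i(x)).
$$

**Assumption 1.** $\sigma_{i,\min}^2>0$ for every player $i$.

This follows from Assumption 1 of [3], which asks the same of the joint covariance matrix of all players. We do not need Assumption 2 of [3], namely that $|\theta_i'''|/(\theta_i'')^2$ is bounded.

**4.1. Reaching an almost pure strategy.** For $\varepsilon\in(0,1/2)$, we study the hitting time

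$$
\tau_{i,\varepsilon}=\inf\Big\{t\ge0:\max_{\alpha\in\mathcal A_i}X_{i\alpha}(t)\ge1-\varepsilon\Big\}.
$$

To state the result, set

$$
p=\frac{2(1+V_i+\sigma_{i,\max}^2)}{\sigma_{i,\min}^2},\qquad
L=\theta_i'(1-\varepsilon)-\theta_i'\Big(\frac{\varepsilon}{n_i-1}\Big),\qquad
\kappa=\theta_i''\Big(\frac{\varepsilon}{n_i-1}\Big).
$$

**Theorem 1.** *Under Assumption 1, for every player $i$, every $x\in\mathcal X$ and every $\varepsilon\in(0,1/2)$, the time $\tau_{i,\varepsilon}$ is almost surely finite, and*

$$
\mathbb E_x[\tau_{i,\varepsilon}]\le\frac{n_i^{\,p+1}}{p}\,e^{pL}. \tag{2}
$$

*For all sufficiently small $\varepsilon$ we have $\kappa\ge\max\{n_i,3\}$, and then*

$$
\mathbb E_x[\tau_{i,\varepsilon}]\le\frac{e^\lambda}{\lambda},
\qquad\text{where}\qquad
\lambda=p\kappa^2=\Theta\bigg(\frac{1+\sigma_{i,\max}^2}{\sigma_{i,\min}^2}\,\theta_i''\Big(\frac{\varepsilon}{n_i-1}\Big)^2\bigg). \tag{3}
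$$

The bound (3) is Theorem 1 of [3]. The factor hidden in $\Theta$ lies between $2$ and $2(1+V_i)$, so it depends neither on the noise nor on $\varepsilon$. The bound (2) is considerably smaller. For a fixed game and fixed noise, the two compare as follows.

| Kernel | Bound (3) | Bound (2) |
|---|---|---|
| Entropic | $\exp(\Theta(\varepsilon^{-2}))$ | $\mathcal O(\varepsilon^{-p})$ |
| Log-barrier | $\exp(\Theta(\varepsilon^{-4}))$ | $\exp(\mathcal O(\varepsilon^{-1}))$ |

The complete proof is in Appendix A.1. Its main point is that $\partial\log R_\alpha/\partial y_\alpha=-1$ everywhere. The noise in $\log R_\alpha$ is therefore bounded below however the scores are arranged, and one exponent $p$ works for every $\varepsilon$.

**4.2. Consequences for long-run play.** Since (2) is uniform in the initial condition, it can be applied afresh at any time. This recovers Corollaries 1–3 and Theorem 3(2) of [3], with no further assumptions on the kernels.

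**Corollary 1.** *Under Assumption 1, almost surely, each $X_i(t)$ has a pure strategy among its limit points as $t\to\infty$. In particular, $X(t)$ has a limit point on the boundary of $\mathcal X$, and it can converge only to a pure profile.*

**Corollary 2.** *Suppose in addition that $X(0)$ is fully mixed. Then, almost surely on the event that $X(t)$ converges, its limit is a pure Nash equilibrium.*

Both are proved in Appendix A.2.

## 5. Concluding remarks

The proof of (2) uses only the identity (1), the monotonicity of $\theta_i'$, and the bounds on the drift and covariance of player $i$'s own scores. It therefore applies to any progressively measurable coefficients obeying those bounds, and the opponents need not follow FTRL.

It also covers the aggregate-shocks model of [5], with the logarithms of the subpopulation sizes as scores and the entropic kernel. This gives Imhof's theorem [6, Theorem 4.3] with a bound polynomial in $1/\varepsilon$. We do not know whether the exponential dependence on $L$ in (2) is attained by (S-FTRL) in some finite game.

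## Appendix A. Omitted proofs from Section 4

### A.1. Proof of Theorem 1

Fix a player, drop the index $i$, and write $\tau=\tau_{i,\varepsilon}$. We may assume that $\max_\alpha X_\alpha(0)<1-\varepsilon$, since otherwise $\tau=0$. The indices $\alpha,\beta$ range over the support of the player's initial strategy, which then has between $2$ and $n$ elements. Define

$$
R_\alpha=\sum_{\beta\ne\alpha}e^{Y_\beta-Y_\alpha},\qquad F=\sum_\alpha R_\alpha^{-p}.
$$

*Step 1: The size of $F$.* An action with the highest score has $R_\alpha\le n$, so

$$
F(t)\ge n^{-p}\qquad\text{for all }t\ge0. \tag{4}
$$

If $t<\tau$, every action $\alpha$ has $X_\alpha<1-\varepsilon$, so some $\beta\ne\alpha$ has $X_\beta>\varepsilon/(n-1)$. Since $\theta'$ is increasing, (1) gives $Y_\alpha-Y_\beta\le L$, and hence $R_\alpha\ge e^{-L}$. By continuity,

$$
F(t\wedge\tau)\le n\,e^{pL}\qquad\text{for all }t\ge0. \tag{5}
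$$

*Step 2: The drift of $F$.* Fix $\alpha$, and let $\mathbf e_\beta$ denote the standard basis vectors. The weights $w_\beta=e^{Y_\beta-Y_\alpha}/R_\alpha$, $\beta\ne\alpha$, are positive and sum to $1$. Applying Itô's formula to each exponential gives

$$
dR_\alpha=R_\alpha\big(\mu_\alpha\,dt+\langle\xi_\alpha,dW\rangle\big),
$$

where

$$
\mu_\alpha=\sum_{\beta\ne\alpha}w_\beta\Big(v_\beta-v_\alpha+\tfrac12\|\sigma^\top(\mathbf e_\beta-\mathbf e_\alpha)\|^2\Big),
\qquad
\xi_\alpha=\sigma^\top\Big(\sum_{\beta\ne\alpha}w_\beta\mathbf e_\beta-\mathbf e_\alpha\Big).
$$

The vector in the last parentheses has squared Euclidean norm $1+\sum_{\beta\ne\alpha}w_\beta^2\in[1,2]$. Therefore

$$
\mu_\alpha\le V+\sigma_{\max}^2,\qquad \sigma_{\min}^2\le\|\xi_\alpha\|^2\le2\sigma_{\max}^2.
$$

Itô's formula for $r\mapsto r^{-p}$ now yields

$$
d(R_\alpha^{-p})=pR_\alpha^{-p}\Big[\frac{p+1}{2}\|\xi_\alpha\|^2-\mu_\alpha\Big]dt-pR_\alpha^{-p}\langle\xi_\alpha,dW\rangle.
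$$

The term in square brackets is at least $\frac p2\sigma_{\min}^2-V-\sigma_{\max}^2=1$. Summing over $\alpha$ and using (4), we obtain

$$
F(t)\ge F(0)+p\,n^{-p}\,t+N(t),\qquad\text{where}\quad N(t)=-p\sum_\alpha\int_0^tR_\alpha^{-p}\langle\xi_\alpha,dW\rangle. \tag{6}
$$

*Step 3: Stopping.* By (5) and the upper bound on $\|\xi_\alpha\|$, the integrands of $N$ are bounded up to time $\tau$. Hence $\mathbb E_x[N(t\wedge\tau)]=0$. Taking expectations in (6) at time $t\wedge\tau$ gives

$$
p\,n^{-p}\,\mathbb E_x[t\wedge\tau]\le\mathbb E_x[F(t\wedge\tau)]\le n\,e^{pL}.
$$

Letting $t\to\infty$ proves (2) by monotone convergence. In particular, $\tau<\infty$ almost surely.

*Step 4: From (2) to (3).* Since $\theta''$ is positive and decreasing,

$$
L=\int_{\varepsilon/(n-1)}^{1-\varepsilon}\theta''(z)\,dz\le\kappa.
$$

Moreover, $L\to\infty$ as $\varepsilon\to0$, because $\theta'(0^+)=-\infty$. Thus $\kappa\ge\max\{n,3\}$ for all small $\varepsilon$, and then $n^2\le\kappa^2\le e^\kappa$. As $p\ge1$, the bound (2) gives

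$$
\lambda\,\mathbb E_x[\tau]\le\kappa^2n^{p+1}e^{p\kappa}\le(\kappa^2n^2e^\kappa)^p\le e^{3p\kappa}\le e^{p\kappa^2}=e^\lambda.
$$

This is (3). ∎

### A.2. Proofs of the corollaries

*Proof of Corollary 1.* Fix $i$. For each integer $k\ge3$, apply the Markov property at time $k$ and Theorem 1 with $\varepsilon=1/k$. Almost surely, for every such $k$, there are a time $t_k\ge k$ and an action $\alpha_k$ with $X_{i\alpha_k}(t_k)\ge1-1/k$. Some action occurs infinitely often among the $\alpha_k$, and it is a limit point of $X_i(t)$. The remaining assertions follow because $\mathcal X$ is compact and there are finitely many players. ∎

*Proof of Corollary 2.* The limit is pure by Corollary 1. For the equilibrium property, we use the law-of-large-numbers argument of [2, 3].

The martingale part of each score is continuous with quadratic variation $\mathcal O(t)$, so it is $o(t)$ almost surely. Hence, almost surely on the event that $X(t)\to x^*=(\alpha_i)_{i\in\mathcal N}$, we have $Y_i(t)/t\to v_i(x^*)$ for each $i$. For large $t$, the action $\alpha_i$ has the largest probability, so by (1) it also has the largest score. Dividing by $t$ and passing to the limit gives $v_{i\alpha_i}(x^*)\ge v_{i\beta}(x^*)$ for all $\beta\in\mathcal A_i$. ∎
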